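# A Short Proof of Identifiability for Time-Series Causal Normalizing Flows

Claude

*Autonomous unpublished manuscript*

## Abstract

A causal normalizing flow can simulate interventions over time when its latent variables keep the same meaning at every step. Yeom et al. [2026] proved such a guarantee: a time-series flow that matches the observational distribution recovers the exogenous variables up to one component-wise map, common to all times and histories. Their proof relies on an identifiability theorem for triangular transports, followed by a separate argument for invariance. We give a self-contained proof that obtains both conclusions from one chain of inequalities. It conditions only on two events of positive probability and uses no uniqueness theorem. It also shows that the theorem needs neither differentiability nor any restriction on the marginal noise distributions.

## 1 INTRODUCTION

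Flow-based causal models answer interventional queries by editing latent variables. The procedure is justified when each latent stands for a single exogenous variable of the underlying system. For static data, Javaloy et al. [2023] derived this property from the identifiability theory of Xi and Bloem-Reddy [2023]. Yeom et al. [2026] introduced the Time-Series Causal Normalizing Flow (TSCNF) and showed, in their Theorem 1, that a single correspondence between latents and exogenous variables serves every time step and almost every history.

Their proof applies the static theorem to each history, and so rests on the uniqueness of the Knothe–Rosenblatt map [Knothe, 1957, Rosenblatt, 1952, Bogachev et al., 2005]. A more direct route applies the conditional-distribution identity of Matzkin [2003] to each coordinate, as in work on static models [Nasr-Esfahany et al., 2023, Montagna and Locatello, 2026]. Both routes first determine the map from noise to latents, and then observe that the answer does not involve the history.

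In this work, we compare two such maps directly, without determining either. If they disagreed at some noise value, a neighborhood of that value would have probability zero.

**Contributions** We give an elementary proof of the identifiability of TSCNF. 1) One argument yields the component-wise form, its invariance across time and history, and the initial step. 2) The argument uses no disintegration of measures and no uniqueness of transports, even in one dimension. 3) It applies to homeomorphisms and arbitrary marginals, and gives the identity at every point of the noise support.

## 2 PRELIMINARIES

We consider a time-series $\mathbf X_1,\dots,\mathbf X_T$ in $\mathbb R^d$, with coordinates indexed by superscripts. Given an ordering of the coordinates, $\mathbf x^{<j}$ collects those that precede $j$. The support of a distribution, written $\operatorname{supp}$, is the set of points all of whose open neighborhoods have positive probability.

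**Causal Framework** A *context* $c=(t,\bar{\mathbf x}_{t-1})$ is a time step together with a history. The *initial context* has $t=1$ and an empty history. Once the context is fixed, a structural causal model (SCM) generates the current slice from its exogenous variables by a map $f_c$. In the notation of Yeom et al. [2026], $f_c$ is $f_{\mathrm{init}}$ for $t=1$ and $f_{\bar{\mathbf x}}$ for $t\ge2$.

**Time-Series Causal Normalizing Flows** TSCNF encodes the history as $\mathbf h_{\phi,t}$ and generates the slice from latents $\mathbf w$ by the map $g_c=f_\theta(\cdot\mid\mathbf h_{\phi,t})$. In the initial context, $g_c=f_\theta$. Both models are recursive along the known causal ordering, so $\mathbf x=f_c(\mathbf z)$ and $\mathbf x=g_c(\mathbf w)$ mean, respectively,

$$x^j=f_c^j(z^j;\mathbf x^{<j})\qquad\text{and}\qquad x^j=g_c^j(w^j;\mathbf x^{<j}),\qquad j=1,\dots,d.\tag{1}$$

An assignment may ignore any predecessor that is not a parent.

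## 3 PROBLEM SETUP

**Assumptions** The maps $f_c$ and $g_c$ are homeomorphisms, and every assignment in (1) is strictly increasing in its first argument. The exogenous variables have a product law $P(\mathbf Z)$, and the latents are i.i.d. with law $P_z$. Neither law depends on the context. These conditions, listed formally in Appendix B.1, all hold in the setting of Yeom et al. [2026].

**Target** We call a context *matched* if the two models generate the same distribution there, that is, if $f_c(\mathbf Z)$ with $\mathbf Z\sim P(\mathbf Z)$ has the law of $g_c(\mathbf W)$ with $\mathbf W\sim P_z^{\otimes d}$. The object to identify is the map from noise to latents,

$$S_c=g_c^{-1}\circ f_c .$$

## 4 IDENTIFIABILITY OF TSCNF

### 4.1 MODEL IDENTIFIABILITY

The following statement contains Theorem 1 of Yeom et al. [2026]. Appendix B.1 gives the complete proof.

**Theorem 1** (Identifiability of TSCNF)**.** *Under the assumptions of Sec. 3, suppose that the initial context is matched. Then there are increasing bijections $a_1,\dots,a_d$, independent of time and history, such that*

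$$S_c(\mathbf z)=\mathbf a(\mathbf z):=\big(a_1(z^1),\dots,a_d(z^d)\big)$$

*for every matched context $c$ and every $\mathbf z\in\operatorname{supp}P(\mathbf Z)$.*

In particular, if almost every history is matched, then

$$f_\theta^{-1}\big(f_{\mathrm{init}}(\mathbf z_1)\big)=\mathbf a(\mathbf z_1),\qquad f_\theta^{-1}\big(f_{\bar{\mathbf x}}(\mathbf z_t)\mid\mathbf h_{\phi,t}\big)=\mathbf a(\mathbf z_t)$$

for $t=2,\dots,T$ and almost every history. These identities hold on the support, hence almost surely. They hold everywhere when the noise distribution functions are strictly increasing (see also Remarks 1 and 2).

**Proof Sketch** Let $F$ and $G$ be the distribution functions of $P(Z^j)$ and $P_z$. Conditioning on the predecessors of coordinate $j$ changes neither. Suppose that a noise value $s$ is sent below a threshold $r$ in one situation and above $r$ in another. The first situation forces $F(s+\varepsilon)\le G(r)$, and the second forces $G(r)\le F(s-\varepsilon)$. Hence $s$ is outside the support. The two situations may differ in their predecessors, their histories, or their times.

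### 4.2 THEORETICAL DISCUSSION

The shortest earlier route we know is the coordinate-wise use of Matzkin's identity. To reach Theorem 1, it takes three steps:

1. Condition on the exact value of $\mathbf Z^{<j}$, typically a null event. Essential uniqueness of conditional laws shows that $z^j\mapsto S_c^j(\mathbf z)$ transports $P(Z^j)$ to $P_z$ for almost every $\mathbf z^{<j}$.
2. Show that this increasing transport is unique, either by inverting $G$ or by a separate lemma for general marginals.
3. Remove the exceptional null set by a density argument.

Our proof uses the same two properties as Matzkin's, independence and monotonicity, but replaces these steps by the single chain (3) below. Since the conditioning events have positive probability, the elementary definition of conditional probability suffices and no exceptional set arises. Since $G(r)$ is only the middle term of the chain, it is never inverted. Atoms and gaps in the distributions therefore need no separate treatment.

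## 5 CONCLUSION

We derived the identifiability of TSCNF from a comparison of two contexts at one threshold. The time-series structure enters only through the fact that the noise and base laws stay fixed. Invariance across histories thus follows from the same inequality that gives the component-wise form.

# Supplementary Material

## A APPENDIX FOR PRELIMINARIES

### A.1 EXTENDED RELATED WORK

**Triangular transports** Rosenblatt [1952] and Knothe [1957] constructed increasing triangular transports from conditional distributions. Bogachev et al. [2005, Lemma 2.1] prove their essential uniqueness, and Covington and Miller [2026] extend it to randomized transforms of arbitrary laws. Xi and Bloem-Reddy [2023] use triangular uniqueness to identify fully supported independent latents up to component-wise maps. Javaloy et al. [2023] and Akbari et al. [2023] apply triangular transports to SCMs. Yeom et al. [2026] reduce each history to the static case through two lemmas. They then obtain invariance in a proposition that assumes uniqueness of one-dimensional transports.

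**Monotone structural equations** The idea that independence and monotonicity identify a structural function up to a relabeling of its noise appears in Matzkin [2003]. This is the closest precedent for our proof. Nasr-Esfahany et al. [2023] use the corresponding quantile argument for counterfactuals. Montagna and Locatello [2026] give a direct coordinate-wise proof for static models with positive densities, using a one-dimensional uniqueness lemma and an extension from a set of full measure. Working on an event of positive probability where two thresholds disagree is also a familiar device in identification under quantile independence [Manski, 1988]. None of these results is invoked below.

## B APPENDIX FOR THEORETICAL RESULTS

### B.1 PROOF OF THM. 1

**Assumption 1** (Monotone recursion)**.** *In each context, $f_c$ and $g_c$ have the form (1) for a common ordering, and each assignment is strictly increasing in its first argument. The ordering may depend on the context.*

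**Assumption 2** (Continuity)**.** *The maps $f_c$ and $g_c$ are homeomorphisms onto the same set. Their domains are fixed products of open intervals, usually $\mathbb R^d$.*

**Assumption 3** (Fixed product laws)**.** *The laws $P(\mathbf Z)=\prod_jP(Z^j)$ and $P_z^{\otimes d}$ do not depend on the context.*

These follow from Assumptions 1–4 and 6 of Yeom et al. [2026] and the definition of their flow. Their Assumption 5 identifies the law of $f_c(\mathbf Z)$ with the conditional law of $\mathbf X_t$, and their Assumption 7 concerns the sufficiency of the encoder. Neither is needed once a context is matched.

We first read two facts off (1). Let $\mathbf x=f_c(\mathbf z)=g_c(\mathbf w)$, so that $\mathbf w=S_c(\mathbf z)$.

**(a)** *The vectors $\mathbf z^{<j}$ and $\mathbf w^{<j}$ are continuous functions of each other.* Each determines $\mathbf x^{<j}$ by running (1), and each is recovered from $\mathbf x^{<j}$ by solving the assignments for their first arguments. Continuity is inherited from $S_c$ and $S_c^{-1}$.

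**(b)** *For fixed $\mathbf z^{<j}$, the latent $w^j$ is an increasing bijective function of $z^j$.* Indeed, $\mathbf x^{<j}$ is then fixed, so $z^j$ and $w^j$ both increase strictly with $x^j$. Every value of $w^j$ occurs, because $S_c$ is onto and fixing $\mathbf z^{<j}$ amounts to fixing $\mathbf w^{<j}$.

We write $s\mapsto S_c^j(s;\mathbf z)$ for the function in (b). Thus $S_c^j(s;\mathbf z)$ is the $j$-th coordinate of $S_c(\mathbf z)$ after $z^j$ is replaced by $s$. It is continuous in $(s,\mathbf z)$ and depends on $\mathbf z$ only through $\mathbf z^{<j}$.

*Proof of Thm. 1.* Fix $j$, let $\mathbf Z\sim P(\mathbf Z)$, and let $F$ and $G$ be the distribution functions of $P(Z^j)$ and $P_z$. If $c$ is matched, then $\mathbf W_c=S_c(\mathbf Z)$ has law $P_z^{\otimes d}$. So $W_c^j$ is independent of $\mathbf W_c^{<j}$, and by (a) of $\mathbf Z^{<j}$. The noise $Z^j$ is also independent of $\mathbf Z^{<j}$. Hence

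$$P(Z^j\le\cdot\mid B)=F,\qquad P(W_c^j\le\cdot\mid B)=G\tag{2}$$

for every event $B$ of positive probability that is determined by $\mathbf Z^{<j}$, in the ordering of $c$.

Let $s\in\operatorname{supp}P(Z^j)$. We claim that $S_c^j(s;\mathbf z)$ has the same value for all matched $c$ and all $\mathbf z\in\operatorname{supp}P(\mathbf Z)$. Otherwise $S_c^j(s;\mathbf z)<S_{c'}^j(s;\mathbf z')$ for two such pairs, and by continuity there are $r\in\mathbb R$ and $\varepsilon>0$ with

$$S_c^j(s+\varepsilon;\mathbf z)<r<S_{c'}^j(s-\varepsilon;\mathbf z').$$

Consider the events

$$B=\{S_c^j(s+\varepsilon;\mathbf Z)<r\},\qquad B'=\{S_{c'}^j(s-\varepsilon;\mathbf Z)>r\}.$$

They say that $\mathbf Z$ lies in an open neighborhood of $\mathbf z$ and of $\mathbf z'$, respectively, so both have positive probability. By (b), $Z^j\le s+\varepsilon$ implies $W_c^j\le r$ on $B$, and $W_{c'}^j\le r$ implies $Z^j\le s-\varepsilon$ on $B'$. Applying (2) to $(c,B)$ and to $(c',B')$ gives

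$$
\begin{aligned}
F(s+\varepsilon)&=P(Z^j\le s+\varepsilon\mid B)\le P(W_c^j\le r\mid B)=G(r)\\
&=P(W_{c'}^j\le r\mid B')\le P(Z^j\le s-\varepsilon\mid B')=F(s-\varepsilon).
\end{aligned}\tag{3}
$$

This contradicts $s\in\operatorname{supp}P(Z^j)$ and proves the claim.

Now set $a_j=S_{c_1}^j(\cdot\,;\mathbf z_*)$, where $c_1$ is the initial context and $\mathbf z_*$ is any point of $\operatorname{supp}P(\mathbf Z)$. By (b), $a_j$ is an increasing bijection. For matched $c$ and $\mathbf z\in\operatorname{supp}P(\mathbf Z)$, the claim with $s=z^j$ shows that the $j$-th coordinate of $S_c(\mathbf z)$ is $a_j(z^j)$. □

### B.2 ON THE FORM OF THE MAP AND THE SUPPORT

**Remark 1.** Since $a_j(Z^j)=W_c^j$ almost surely, $a_j$ transports $P(Z^j)$ to $P_z$, and so $G\circ a_j=F$. For strictly increasing $G$, this gives the formula $a_j=G^{-1}\circ F$ of Yeom et al. [2026].

Their Assumption 6 requires the increasing transport to be unique. If uniqueness is meant almost surely, Theorem 1 gives their conclusion as it stands. If it is meant pointwise, then the support is the whole domain and Theorem 1 gives the identity everywhere. To see this, suppose that $P(Z^j)$ vanished on an open interval. Precomposing $a_j$ with a nontrivial increasing diffeomorphism that moves only points of that interval would produce a second transport.

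**Remark 2.** For general marginals, the identity cannot be extended beyond the support. Take $d=1$, with noise and base both uniform on $[0,1]\subset\mathbb R$, and put $x_0=0$. Let

$$f_c(z)=x_{t-1}+z,\qquad g_c(w)=x_{t-1}+\psi_c(w),$$

where $\psi_c$ is an increasing diffeomorphism of $\mathbb R$ that equals the identity on $[0,1]$ and varies with $x_{t-1}$ elsewhere. Every context is matched, yet $S_c=\psi_c^{-1}$ depends on the history outside $[0,1]$.
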